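\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{definition}[theorem]{Definition}
\newdefinition{example}[theorem]{Example}
\newdefinition{remark}[theorem]{Remark}
\newdefinition{question}[theorem]{Question}
\newproof{proof}{Proof}

\newcommand{\UP}{\blacktriangle}
\newcommand{\DOWN}{\blacktriangledown}
\newcommand{\F}{\mathcal{F}}
\newcommand{\three}{\mathbf{3}}

\begin{document}
\begin{frontmatter}

\title{Recognising the rough sets of reflexive and serial relations\\ as core--support pairs is NP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
J\"arvinen and Radeleczki characterised the families of three-valued functions whose core--support pairs are the rough sets of a quasiorder. Their conditions can be tested in polynomial time. We prove that the corresponding problems for reflexive relations and for serial relations are NP-complete. This holds for finite families given as full lists, even when they satisfy all but the last of those conditions and their associated quasiorder has width five. For serial relations, five is the exact threshold unless $\mathrm{P}=\mathrm{NP}$: complete polarity sublattices of width at most four can be handled in polynomial time. For reflexive relations and width at most three, we extend the characterisation by a condition of Hall type.
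\end{abstract}

\end{frontmatter}

\section{Introduction}

In the theory of Z.~Pawlak \cite{Paw}, a subset $X$ of a universe $U$ is observed through a relation $R$ on $U$. What remains visible is its rough set $(X^\DOWN,X^\UP)$, formed by the lower and the upper approximation of $X$. If $R$ is serial, this pair is the core and the support of a function from $U$ to the chain $\three=\{0,u,1\}$. Each serial relation therefore yields a family of three-valued functions, and one may ask how such families can be recognised.

J.~J\"arvinen and S.~Radeleczki \cite{JR21} settled this for quasiorders. A family $\F\subseteq\three^U$ comes from a quasiorder exactly when it is a complete polarity sublattice of $\three^U$ satisfying three conditions (C1)--(C3). For finite $U$, all of this can be checked in time polynomial in the length of the list of members of $\F$.

Later work has shown that much of the algebra of rough sets survives without transitivity. D.~Umadevi \cite{Uma} described the completion of the rough set system of an arbitrary relation. J\"arvinen and Radeleczki \cite{JR24,JR26} determined, in the spatial and completely distributive case, which reflexive relations make this completion a Nelson algebra or a regular double Stone algebra, and they found non-transitive examples. These results start from a relation. They suggest that the characterisation in \cite{JR21}, which starts from the functions, might also extend to reflexive relations, at least within the class of complete polarity sublattices.

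Here we give a lower bound which limits every such extension. The parameter we use is the width of $\F$, that is, the width of the quasiorder on $U$ attached to $\F$ in \cite{JR21}. We prove that it is NP-complete to decide whether a listed complete polarity sublattice of width five comes from a reflexive relation, even if it satisfies (C1) and (C2). The same is true for serial relations. Unless $\mathrm{P}=\mathrm{NP}$, no condition testable in polynomial time can therefore take the place of (C3) for either class.

Below this width there are positive results. For width at most four we decide in polynomial time whether $\F$ comes from a serial relation, and whether an isomorphic copy of $\F$ in $\three^U$ comes from a reflexive one. For both problems, hardness begins at width five. For width at most three we characterise the finite complete polarity sublattices which themselves come from a reflexive relation. We do not settle this last problem at width four.

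The link between these results is a covering problem for cliques. Covering the edges of a graph by few cliques is NP-complete \cite{KSW,Orl}, and a variant for partially ordered graphs is studied in \cite{CDM}. The classical hardness result does not give ours, because a family of width $w$ has at least $2^w$ members. Encoding the vertices of a graph by incomparable objects thus produces an input of exponential size. Our main task is to encode an NP-complete problem in only five chains.

Section~\ref{sec:functions} recalls the basic notions. In Section~\ref{sec:relations} we describe all relations which yield a given complete polarity sublattice. Section~\ref{sec:small} treats widths three and four. In Section~\ref{sec:schedules} we prove that a scheduling problem is NP-hard and represent it by five nested families of rectangles. Section~\ref{sec:five} derives the lower bound from this. The paper closes with a few remarks.

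\section{Three-valued functions and compatible elements}\label{sec:functions}

Throughout, $U$ is a finite nonempty set. The chain $0<u<1$ carries the polarity $\sim$, which exchanges $0$ and $1$ and fixes $u$. All operations on $\three^U$ are pointwise. A \emph{complete polarity sublattice} of $\three^U$ is a subset which contains the constant functions $\bot=0$ and $\top=1$ and is closed under $\vee$, $\wedge$ and $\sim$. Homomorphisms are required to preserve these operations and constants. The \emph{core} and the \emph{support} of $f\in\three^U$ are
\[ C(f)=\{x\mid f(x)=1\}\qquad\text{and}\qquad S(f)=\{x\mid f(x)\geq u\}. \]

For a relation $R$ on $U$ and $X\subseteq U$, we write $R(x)=\{y\mid x\,R\,y\}$ and
\[ X^\DOWN=\{x\mid R(x)\subseteq X\},\qquad X^\UP=\{x\mid R(x)\cap X\neq\emptyset\}. \]
We say that $R$ \emph{realises} $\F\subseteq\three^U$ if
\[ \{(C(f),S(f))\mid f\in\F\}=\{(X^\DOWN,X^\UP)\mid X\subseteq U\}. \]
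In the notation of \cite{JR21}, this is the equality $\mathcal{A}(\F)=\mathcal{RS}$. Such a relation is \emph{serial}, meaning that no $R(x)$ is empty, since otherwise $x\in X^\DOWN\setminus X^\UP$. For a serial $R$, let $\chi_X$ be the function with core $X^\DOWN$ and support $X^\UP$. Then $R$ realises $\F$ exactly when $\F=\{\chi_X\mid X\subseteq U\}$.

Until the end of Section~\ref{sec:small}, $\F$ is a complete polarity sublattice of $\three^U$. We use the following notions for $x,y\in U$.
\begin{itemize}
\item We write $x\leq y$ if $f(x)=1$ implies $f(y)=1$ for all $f\in\F$. Because of $\sim$, the same relation is obtained with $0$ in place of $1$.
\item The elements $x$ and $y$ are \emph{compatible} if no $f\in\F$ has $f(x)=1$ and $f(y)=0$. This relation is reflexive and symmetric.
\item The element $x$ is \emph{crisp} if $f(x)\neq u$ for all $f\in\F$.
\end{itemize}
The relation $\leq$ is the quasiorder denoted by $\leq_\F$ in \cite{JR21}. We write $x\equiv y$ if $x\leq y\leq x$, which means that $f(x)=f(y)$ for all $f\in\F$. The classes of $\equiv$ are simply called \emph{classes}. An element $x$ is \emph{maximal} if $x\leq y$ implies $x\equiv y$. We put $(x]=\{y\mid y\leq x\}$ and $[x)=\{y\mid x\leq y\}$. The \emph{width} of $\F$ is the largest number of pairwise incomparable elements of $(U,\leq)$.

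Every support $S(f)$ with $f\in\F$ is a down-set. By \cite[Lemma~5.1]{JR21}, the functions
\[ f^x=\bigwedge\{f\in\F\mid f(x)=1\}\qquad\text{and}\qquad f_x=\bigwedge\{f\in\F\mid f(x)\geq u\} \]
satisfy $C(f^x)=[x)$ and $S(f_x)=(x]$. Hence every down-set is a support, and a family of width $w$ has at least $2^w$ members. According to \cite[Theorem~5.7]{JR21}, some quasiorder realises $\F$ if and only if the following hold for all $x\in U$ and $f,g\in\F$:
\begin{itemize}
\item[(C1)] if $[x)=\{x\}$, then $x$ is crisp;
\item[(C2)] $C(f_x)\subseteq\{x\}$;
\item[(C3)] if $C(f)\subseteq S(g)$, then $S\big(\bigwedge\{h\in\F\mid C(h)=C(f)\}\big)\subseteq S(g)$.
\end{itemize}

\begin{lemma}\label{lem:basic}
\begin{enumerate}[\rm (a)]
\item If $x$ and $y$ are compatible, $x'\leq x$ and $y'\leq y$, then $x'$ and $y'$ are compatible.
\item If $x$ is crisp and compatible with $y$, then $y\leq x$. In particular, crisp elements are maximal.
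\item Condition {\rm (C2)} holds if and only if each crisp element is alone in its class.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $f(x')=1$ and $f(y')=0$, then $f(x)=1$ and $f(y)=0$.

(b) If $f(y)=1$, then $f(x)$ is neither $0$ nor $u$. For the second claim, note that $x\leq y$ makes $x$ and $y$ compatible.

(c) If $x$ is not crisp, take $f\in\F$ with $f(x)=u$. Then $f_x\leq f\wedge{\sim}f$, so $C(f_x)=\emptyset$. If $x$ is crisp, then $f_x=f^x$, and $C(f_x)=[x)$ is the class of $x$ by (b). \qed
\end{proof}

The order, compatibility and crispness are the three relations in the duality for Kleene algebras of B.~A.~Davey and H.~Werner \cite{DW}. The next lemma is a finite form of that duality. We include the short proof.

\begin{lemma}\label{lem:duality}
A function $g\in\three^U$ belongs to $\F$ if and only if, for all $x,y\in U$,
\begin{itemize}
\item[\rm (F1)] $x\leq y$ and $g(x)\neq u$ imply $g(y)=g(x)$;
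\item[\rm (F2)] $\{g(x),g(y)\}\neq\{0,1\}$ whenever $x$ and $y$ are compatible;
\item[\rm (F3)] $g(x)\neq u$ whenever $x$ is crisp.
\end{itemize}
\end{lemma}

\begin{proof}
The conditions are necessary by definition. Suppose that they hold. For all $x,y$ we find $h_{xy}\in\F$ with $h_{xy}(x)\geq g(x)$ and $h_{xy}(y)\leq g(y)$. Then $g=\bigvee_x\bigwedge_y h_{xy}\in\F$.

If $g(x)=0$, take $\bot$, and if $g(y)=1$, take $\top$. Four values of $(g(x),g(y))$ remain. For $(1,0)$, the elements are incompatible by (F2), which provides the function. For $(1,u)$, we have $x\nleq y$ by (F1), which again provides it. For $(u,0)$, we have $y\nleq x$. So some $f\in\F$ has $f(y)=1$ and $f(x)\leq u$, and we take ${\sim}f$. For $(u,u)$, condition (F3) gives $f\in\F$ with $f(x)=u$, and we take $f\wedge{\sim}f$. \qed
\end{proof}

A \emph{clique} is a down-set of pairwise compatible elements, possibly empty. By Lemma~\ref{lem:basic}(a), the down-set generated by any set of pairwise compatible elements is a clique.

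\section{Relations realising a complete polarity sublattice}\label{sec:relations}

A relation $R$ on $U$ is determined by its \emph{columns} $K_y=\{y\}^\UP=\{x\mid x\,R\,y\}$, where $y\in U$. It is reflexive exactly when $y\in K_y$ for all $y$. Condition (R3) below corresponds to the nonempty cores of neighbourhoods introduced in \cite{JR24}.

\begin{proposition}\label{prop:columns}
A relation $R$ on $U$ realises $\F$ if and only if
\begin{itemize}
\item[\rm (R1)] every column is a clique;
\item[\rm (R2)] any two compatible elements lie in a common column;
\item[\rm (R3)] every set $(x]$ is a column;
\item[\rm (R4)] an element $x$ is crisp exactly when $|R(x)|=1$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $R$ realise $\F$. Each column $K_y=S(\chi_{\{y\}})$ is a down-set. There is a set $X$ with $\chi_X(x)=1$ and $\chi_X(x')=0$ exactly when $R(x)\cap R(x')=\emptyset$. This proves (R1) and (R2). The set $(x]=S(f_x)$ is an upper approximation, hence a union of columns. One of these contains $x$ and, being a down-set, equals $(x]$. Finally, some $\chi_X$ takes the value $u$ at $x$ exactly when $|R(x)|\geq2$.

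Conversely, assume (R1)--(R4). The relation $R$ is serial by (R3), and $x\leq y$ implies $R(y)\subseteq R(x)$ by (R1). Thus each $\chi_X$ satisfies (F1). It satisfies (F2) by (R2) and (F3) by (R4), so $\chi_X\in\F$.

Now let $g\in\F$. The set $G=\{x\mid g(x)=u\}$ is a down-set by (F1). Let $M$ contain one element from each class that is maximal within $G$. For $a\in M$, choose $y_a$ with $K_{y_a}=(a]$. Since $a$ is not crisp, we can also choose $z_a\in R(a)\setminus\{y_a\}$. The elements $y_a$ are distinct. Moreover, $z_a\neq y_b$ for all $b\in M$, because $a\nleq b$ when $b\neq a$. Put
\[ X_0=\bigcup\{R(x)\mid g(x)=1\}\qquad\text{and}\qquad X=X_0\cup\{y_a\mid a\in M,\ z_a\notin X_0\}. \]
As $K_{y_a}\subseteq G$, no $y_a$ belongs to $R(x)$ when $x\notin G$.

If $g(x)=1$, then $R(x)\subseteq X$. If $g(x)=0$, then $R(x)\cap X_0=\emptyset$ by (R1) and (F2), and so $R(x)\cap X=\emptyset$. If $g(x)=u$, then $x\leq a$ for some $a\in M$. In that case $R(x)$ contains $y_a$ and $z_a$, and exactly one of these is in $X$. Hence $g=\chi_X$. \qed
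\end{proof}

By (R3), each class uses up one column. We next describe what the other columns have to cover.

\begin{definition}
A \emph{demand} is a subset of $U$ of one of the following two kinds:
\begin{itemize}
\item a pair $\{a,b\}$ of compatible elements without a common upper bound;
\item a singleton $\{x\}$ such that $x$ is not crisp and all elements compatible with $x$ lie in $(x]$.
\end{itemize}
A collection of cliques \emph{covers} a demand if one of the cliques includes it. We denote by $\gamma(\F)$ the least number of cliques covering all demands, and by $c(\F)$ the number of classes.
\end{definition}

We fix a set $V\subseteq U$ containing exactly one element of each class.

\begin{lemma}\label{lem:demands}
\begin{enumerate}[\rm (a)]
\item A clique which includes a demand has no crisp element.
\item A relation realises $\F$ if and only if its list of columns consists of the sets $(v]$, $v\in V$, together with further cliques which have no crisp elements and cover all demands.
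\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:basic}(b), a crisp element $z$ of the clique is an upper bound of the demand. This is impossible for a pair. For a singleton $\{x\}$ it gives $x\equiv z$, although $x$ is not crisp.

(b) A maximal element lies in exactly one of the sets $(v]$, and any other element lies in at least two. Assume (R1)--(R4), and remove one copy of each $(v]$ from the list. By (R4), the remaining columns contain no crisp elements. They cover the demands with two elements by (R2). If $\{x\}$ is a demand, then $x$ is maximal and not crisp, so it lies in a remaining column by (R4).

Conversely, a list of the stated form satisfies (R1)--(R3). A crisp element is maximal and so lies in exactly one column. It remains to find a second column containing a given maximal element $x$ which is not crisp. If some $y\nleq x$ is compatible with $x$, then $\{x,y\}$ is a demand. Otherwise $\{x\}$ is a demand. In both cases $x$ lies in one of the further cliques. \qed
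\end{proof}

\begin{proposition}\label{prop:count}
\begin{enumerate}[\rm (a)]
\item Some relation on $U$ realises $\F$ if and only if $c(\F)+\gamma(\F)\leq|U|$.
\item Suppose that some element is not crisp. Then the same inequality holds if and only if some reflexive relation on $U$ realises a complete polarity sublattice of $\three^U$ isomorphic to $\F$.
\end{enumerate}
\end{proposition}

\begin{proof}
Claim (a) follows from Lemma~\ref{lem:demands}, because superfluous columns may be left empty.

(b) Assume the inequality. If $x$ is not crisp, then $(x]$ has no crisp element. Using this set for the superfluous columns, we obtain a relation $R$ realising $\F$ whose columns are nonempty and satisfy $K_v=(v]$ for $v\in V$. Choose $\pi(y)\in K_y$ for every $y\in U$, with $\pi(v)=v$ on $V$. The relation defined by $R'(x)=R(\pi(x))$ is reflexive and realises $\{f\circ\pi\mid f\in\F\}$. The map $f\mapsto f\circ\pi$ is a homomorphism, and it is injective because $f$ is determined by its values on $V$.

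For the converse, it suffices by (a) to show that $c$ and $\gamma$ are invariant under isomorphisms. The order, compatibility and crispness are defined in terms of the evaluations $f\mapsto f(x)$, and these correspond bijectively to the classes. So it is enough to prove that every homomorphism $h\colon\F\to\three$ is an evaluation.

Let $g$ be the least member of $\F$ with $h(g)=1$. It is the join of the functions $f^x$ with $g(x)=1$ and the functions $f_x$ with $g(x)=u$. One of these is mapped to $1$ and therefore equals $g$. If $g=f_x$ and $g(x)=u$, then $g\leq{\sim}g$, which contradicts $h(g)=1$. Thus $g=f^x$ for some $x$, and $h(f)=1$ is equivalent to $f(x)=1$. Applying this also to ${\sim}f$ gives $h(f)=f(x)$. \qed
\end{proof}

\begin{remark}\label{rem:crisp}
If all elements are crisp, the same is true for every isomorphic copy of $\F$, by the preceding proof. By (R4), the only reflexive relation that could realise a copy is then the identity. The identity realises $\{0,1\}^U$, so the isomorphism problem in (b) has a positive answer exactly when $\F=\{0,1\}^U$.
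\end{remark}

\begin{example}
Let $U=\{z,z',a,b\}$. Let $\F$ consist of $\bot$, $\top$ and the seven functions with $f(z)=f(z')=u$ and $\{f(a),f(b)\}\neq\{0,1\}$. The class $\{z,z'\}$ lies below the incomparable elements $a$ and $b$, and $\{a,b\}$ is the only demand. No quasiorder realises $\F$, since (C1) fails at $a$. However, $c(\F)+\gamma(\F)=3+1=|U|$, and $\F$ is realised by the reflexive relation with columns
\[ K_z=(z],\qquad K_a=(a],\qquad K_b=(b],\qquad K_{z'}=U. \]
Deleting $z'$ gives an isomorphic lattice on three objects which no relation realises.
\end{example}

\begin{question}\label{q:main}
Let a complete polarity sublattice $\F$ of $\three^U$ be given by the list of all its members. How hard are the following problems?
\begin{itemize}
\item[(P1)] Is $\F$ realised by a serial relation?
\item[(P2)] Is some isomorphic copy of $\F$ in $\three^U$ realised by a reflexive relation?
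\item[(P3)] Is $\F$ realised by a reflexive relation?
\end{itemize}
\end{question}

In (P2), a copy is again required to be a complete polarity sublattice. The order, compatibility and crispness can be read off from the list in polynomial time. Propositions~\ref{prop:columns} and~\ref{prop:count} and Remark~\ref{rem:crisp} therefore place all three problems in NP.

\section{Complete polarity sublattices of width at most four}\label{sec:small}

A demand $\{a,b\}$ is \emph{critical} if any compatible elements $a'\geq a$ and $b'\geq b$ satisfy $a'\equiv a$ and $b'\equiv b$. Singleton demands are also called critical. Every demand lies in the down-set generated by a critical one, so cliques covering the critical demands cover all demands.

For a demand $e$, let $N(e)$ be the set of elements compatible with every member of $e$. This is a down-set, and it includes each clique that includes $e$. If $e=\{x\}$, then $N(e)=(x]$.

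By Dilworth's theorem \cite{Dil}, if $\F$ has width $w$, then $U$ can be partitioned into $w$ chains, each a union of classes. We fix such a partition. The members of a critical pair $\{a,b\}$ lie in different chains, and by criticality,
\begin{equation}\label{eq:top}
\text{if $z$ lies in the chain of $a$ and is compatible with $b$, then $z\leq a$.}
\end{equation}

\begin{theorem}\label{thm:three}
Let $U$ be finite and let $\F$ be a complete polarity sublattice of $\three^U$ of width at most three. Put $\mathcal N=\{N(e)\mid e\text{ is a critical demand}\}$. Some reflexive relation realises $\F$ if and only if {\rm (C2)} holds and
\begin{equation}\tag{H}
\Big|\bigcup\mathcal M\setminus V\Big|\geq|\mathcal M|\qquad\text{for all }\mathcal M\subseteq\mathcal N.
\end{equation}
These conditions can be tested in polynomial time.
\end{theorem}

\begin{proof}
For a critical pair $e$, it follows from (\ref{eq:top}) that the down-set $N(e)$ is generated by $e$ and at most one element of the third chain. These generators are pairwise compatible. Hence all members of $\mathcal N$ are cliques. By Hall's theorem \cite{Hall}, (H) says that they have distinct representatives in $U\setminus V$, which can be tested by bipartite matching.

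Assume (C2) and (H). If $y$ represents $N\in\mathcal N$, put $K_y=N$. For every other $y\in U$, put $K_y=(y]$. An element $y\notin V$ is not crisp by Lemma~\ref{lem:basic}(c), so $(y]$ has no crisp element. The resulting relation is reflexive, and it realises $\F$ by Lemma~\ref{lem:demands}.

Conversely, let a reflexive relation $R$ realise $\F$. If $x$ is crisp and $x\equiv y$, then $x,y\in R(x)$ by (R1), and $x=y$ by (R4). Thus (C2) holds.

Suppose that $K_v\neq(v]$ for some $v\in V$. By (R3), there is $y$ with $K_y=(v]$, and then $y\in(v]\subseteq K_v$. Exchanging the columns $K_v$ and $K_y$ preserves reflexivity and (R1)--(R4). It also increases the number of elements $v'\in V$ with $K_{v'}=(v']$. We may therefore assume that $K_v=(v]$ for all $v\in V$.

Now each critical demand $e$ is included in some $K_y$ with $y\notin V$, and $y\in K_y\subseteq N(e)$. If a critical demand $e'$ is included in the same column, then it is included in the clique $N(e)$. This gives $N(e)\subseteq N(e')$, and equality follows by symmetry. Hence different members of $\mathcal N$ obtain different representatives, and (H) holds. \qed
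\end{proof}

At width four, the sets $N(e)$ need not be cliques, but the covering problem reduces to a matching problem.

\begin{proposition}\label{prop:four}
If $\F$ has width at most four, then $\gamma(\F)$ can be computed in polynomial time.
\end{proposition}

\begin{proof}
Suppose that $N(e)\subseteq N(e')$ and that $K$ is a maximal clique including $e$. The elements of $K\cup e'$ are then pairwise compatible, so $e'\subseteq K$. Among the sets $N(e)$ with $e$ critical, take those which are minimal under inclusion, and let $E$ contain one critical demand for each of them. By the observation just made, $\gamma(\F)$ is the least number of cliques covering $E$.

Let a clique $K$ include distinct $e,e'\in E$. If $e=\{x\}$, then $e'\subseteq(x]$. This forces $e'=\{x'\}$ with $x'\equiv x$, and so $N(e)=N(e')$, a contradiction. Hence $e$ and $e'$ are pairs. We claim that they meet no common chain.

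Otherwise, write $e=\{a,b\}$ and $e'=\{a',b'\}$ with $a$ and $a'$ in one chain. By (\ref{eq:top}), $a\equiv a'$. If $b$ and $b'$ also share a chain, then $b\equiv b'$ and $N(e)=N(e')$. So $a$, $b$ and $b'$ lie in three different chains. Let $z\in N(e)\cup N(e')$ belong to one of these three chains. It is compatible with $a$, with $a'$, and with one of $b$ and $b'$. By (\ref{eq:top}), it lies below $a$, $b$ or $b'$, and hence in $K$. Thus both $N(e)$ and $N(e')$ agree with $K$ on the three chains. On the only chain that may remain, any two down-sets are comparable. Therefore $N(e)$ and $N(e')$ are comparable, contrary to the choice of $E$.

It follows that no clique includes three members of $E$. Form a graph on $E$ by joining $e$ and $e'$ if the elements of $e\cup e'$ are pairwise compatible. If $\nu$ is the largest size of a matching in this graph, then $\gamma(\F)=|E|-\nu$. The number $\nu$ can be computed in polynomial time \cite{Edm}. \qed
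\end{proof}

\section{Schedules and rectangles}\label{sec:schedules}

We prepare the lower bound by means of an auxiliary problem.

\begin{definition}
A \emph{token system} consists of \emph{jobs} $1,\dots,L$, a finite nonempty set of \emph{free} tokens, a finite list of \emph{upper} tokens and a finite list of \emph{lower} tokens. Each upper or lower token $j$ has a nonempty interval of jobs $[r_j,d_j]$ as its \emph{window}, and is either \emph{strong} or \emph{weak}. If $i$ precedes $j$ in a list, we require that $r_i\leq r_j$ and $d_i\leq d_j$, and that $d_i<d_j$ when $j$ is strong. A strong token $j$ is said to \emph{belong} to the job $d_j$.

A \emph{schedule} gives each token to at most one job, which for an upper or lower token must lie in its window. It is required that every job receives a free token, or a strong token belonging to it, or both an upper and a lower token.
\end{definition}

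The jobs are listed explicitly in the input.

\begin{proposition}\label{prop:schedule}
It is NP-hard to decide whether a token system has a schedule.
\end{proposition}

\begin{proof}
Let $G$ be a graph with vertices $1,\dots,n$ and $m\geq1$ edges, and let $1\leq k<n$. Deciding whether $G$ has an independent set of size $k$ is NP-complete \cite{Karp}. Write the edges as $\{i_{2h-1},i_{2h}\}$, where $1\leq h\leq m$.

\smallskip
\emph{The construction.} We start with $n-k$ \emph{initial} jobs, followed by layer $0$. Then, for $h=1,\dots,m$ in turn, come layer $2h-1$, layer $2h$, and two \emph{tests} $\kappa_h$ and $\kappa'_h$. Layer $\ell$ consists of the jobs $(\ell,1),\dots,(\ell,2n)$ in this order. The jobs $(\ell,2v-1)$ and $(\ell,2v)$ correspond to the vertex $v$.

There are $n-k$ free tokens. The upper list begins with $n$ strong \emph{source} tokens, the $v$th of which has the window from the first job to $(0,2v)$. The lower list begins with one weak token for each initial job, whose window is that job alone. Both lists continue with the tokens of layers $0,1,\dots,2m$ in turn. The tokens of a layer are \emph{links} and \emph{side tokens}. In an even layer, the links are upper and the side tokens are lower. In an odd layer it is the other way round.
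\begin{itemize}
\item A layer $\ell<2m$ has $2n$ strong links, with windows $[(\ell,p),(\ell+1,p)]$ for $1\leq p\leq2n$.
\item Layer $2m$ has $n$ weak links, with windows $[(2m,2v-1),\kappa'_m]$ for $1\leq v\leq n$.
\item Layer $0$ has $n$ weak side tokens, with windows $[(0,2v-1),(0,2v)]$ for $1\leq v\leq n$.
\item A layer $\ell\in\{2h-1,2h\}$, where $h\geq1$, has the following $n+1$ side tokens, in this order:
\[
\begin{array}{lll}
\text{weak,} & [(\ell,2v-1),(2h,2n)] & \text{for } 1\leq v<i_\ell;\\
\text{strong,} & [(\ell,2i_\ell-1),\kappa_h]; & \\
\text{strong,} & [(\ell,2i_\ell),\kappa'_h]; & \\
\text{weak,} & [(\ell,2v-1),\kappa'_h] & \text{for } i_\ell<v\leq n.
\end{array}
\]
\end{itemize}
In each list both ends of the windows are non-decreasing, and the window of a strong token ends later than all preceding ones. So this is a token system, and it is constructed in polynomial time.

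\smallskip
\emph{From an independent set to a schedule.} Let $I$ be independent and $|I|=k$. In every layer $\ell$, select the job $(\ell,2v-1)$ if $v\in I$, and the job $(\ell,2v)$ if $v\notin I$. A selected job $(\ell,p)$ receives the $p$th link of its layer, except in layer $2m$, where it receives the link of its vertex. If $\ell=0$ or its vertex is not $i_\ell$, it also receives the weak side token of its vertex.

For each $h$, choose $\ell\in\{2h-1,2h\}$ with $i_\ell\notin I$. In this layer, the side token belonging to $\kappa'_h$ goes to the selected job $(\ell,2i_\ell)$, and the other strong side token goes to $\kappa_h$. In the other layer $\ell'$ of the two, the side token belonging to $\kappa_h$ goes to the selected job of the vertex $i_{\ell'}$, and the other strong side token goes to $\kappa'_h$.

Each unselected job of a layer $\ell\geq1$ receives the link belonging to it, which is still unused. In layer $0$, the $n-k$ unselected jobs in odd positions receive the free tokens, and the $k$ unselected jobs in even positions receive their source tokens. Each initial job receives its lower token and one of the remaining $n-k$ source tokens. This is a schedule.

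\smallskip
\emph{The form of an arbitrary schedule.} For $0\leq h\leq m$, put $\theta_h=5^{m-h}$ and
\[ \alpha_{2h-1}=3\theta_h,\qquad\alpha_{2h}=\theta_h,\qquad\beta_{2h-1}=\beta_{2h}=2\theta_h. \]
Then
\begin{equation}\label{eq:weights}
\alpha_{\ell-1}=\alpha_\ell+\beta_\ell\qquad(0\leq\ell\leq2m).
\end{equation}
Give the \emph{weight} $\alpha_\ell$ to the links of layer $\ell$ and $\beta_\ell$ to its side tokens. Free tokens and source tokens have weight $\alpha_{-1}$, and the lower tokens of the initial jobs have weight $0$. The \emph{cost} of an initial job is $\alpha_{-1}$, that of a job in layer $\ell$ is $\alpha_{\ell-1}$, and that of $\kappa_h$ or $\kappa'_h$ is $\beta_{2h}$. By (\ref{eq:weights}), $\alpha_{2m}+\sum_{\ell=0}^{2m}\beta_\ell=\alpha_{-1}$. It follows that the total weight and the total cost both equal
\[ (3n-k)\alpha_{-1}+2n\sum_{\ell=0}^{2m-1}\alpha_\ell+\sum_{\ell=1}^{2m}\beta_\ell. \]

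The source tokens and the upper tokens of layers $0,1,2,\dots$ have the weights $3\theta_0,\theta_0,2\theta_1,\theta_1,2\theta_2,\dots$. The lower tokens of layers $0,1,2,\dots$ have the weights $2\theta_0,3\theta_1,2\theta_1,3\theta_2,\dots$. Both sequences are strictly decreasing.

Consider any schedule. An initial job receives a free token or a source token, so it receives at least its cost. If a job of layer $\ell$ receives an upper and a lower token, each of them is a source token or a token of one of the layers $0,\dots,\ell$. Together they weigh at least $\alpha_\ell+\beta_\ell$, with equality only if both come from layer $\ell$. A token belonging to this job weighs exactly $\alpha_{\ell-1}$. A free token weighs at least $\alpha_{\ell-1}$, with equality only for $\ell=0$. Finally, a token belonging to $\kappa_h$ or $\kappa'_h$ weighs $\beta_{2h}$, while the other two ways of serving these tests use weight at least $\alpha_{2h}+\beta_{2h}$.

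So every job receives at least its cost. Because the totals agree, every job receives exactly its cost, and all tokens of positive weight are used. In particular, each test receives a token belonging to it. A job of layer $\ell$ either receives one link and one side token of layer $\ell$, in which case we call it \emph{split}, or it receives a single token. That single token belongs to the job, or else it is free and $\ell=0$.

\smallskip
\emph{From a schedule to an independent set.} Let $I$ be the set of vertices $v$ for which $(0,2v-1)$ is split. No token belongs to $(0,2v-1)$, so each vertex outside $I$ uses a free token. Hence $|I|\geq k$.

Let $s_\ell(p)$ be the number of split jobs among $(\ell,1),\dots,(\ell,p)$. All side tokens of layer $0$ are used, so every vertex has a split job in layer $0$. Thus $s_0(2v-1)\geq v$ for $v\in I$.

For $\ell<2m$, the jobs counted by $s_\ell(p)$ use distinct links among the first $p$ links of layer $\ell$. If the $q$th link is used in this way, then $(\ell+1,q)$ has lost the only token belonging to it and must be split. Therefore $s_{\ell+1}(p)\geq s_\ell(p)$, and
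\[ s_\ell(2v-1)\geq v\qquad\text{for all $v\in I$ and $0\leq\ell\leq2m$.} \]

Let $\ell\in\{2h-1,2h\}$ with $h\geq1$, and suppose that $i_\ell\in I$. Exactly $i_\ell$ side tokens of layer $\ell$ have windows beginning no later than $(\ell,2i_\ell-1)$. By the last inequality, all of them go to split jobs, including the one belonging to $\kappa_h$. If both ends of the $h$th edge were in $I$, then $\kappa_h$ would lose both tokens belonging to it. Hence $I$ is independent. \qed
\end{proof}

We now represent an arbitrary token system geometrically. If $j$ is the $q$th token of a list of length $\lambda$, put
\[ \rho_j=r_j-1+\frac{q}{\lambda+1},\qquad
\delta_j=\begin{cases} d_j & \text{if $j$ is strong,}\\ d_j+\frac{q}{\lambda+1} & \text{if $j$ is weak.}\end{cases} \]
Both numbers increase strictly along each list, and $0<\rho_j<\delta_j$. The integers between $\rho_j$ and $\delta_j$ form the window of $j$. The number $\rho_j$ is never an integer, and $\delta_j$ is an integer exactly when $j$ is strong. Let $\Sigma$ consist of $0,1,\dots,L$ and all $\rho_j$ and $\delta_j$. For $s\in\Sigma$, we denote by $\Sigma_{\leq s}$ and $\Sigma_{\geq s}$ the sets of members of $\Sigma$ which are at most $s$ and at least $s$, respectively.

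Let $j_1^+,j_2^+,\dots$ be the upper list and $j_1^-,j_2^-,\dots$ the lower list. For each of these tokens $j$, introduce a \emph{guard} $\hat\jmath$. With four further symbols $\sigma^\pm$ and $\omega^\pm$, we form the linearly ordered set $Y$ of \emph{rows}
\[ \omega^-<\dots<\hat\jmath_2^-<j_2^-<\hat\jmath_1^-<j_1^-<\sigma^-<(\text{free tokens})<\sigma^+<j_1^+<\hat\jmath_1^+<j_2^+<\hat\jmath_2^+<\dots<\omega^+. \]
For $s\in\Sigma$, put
\[ I_s^+=[\sigma^-,\sigma^+]\cup\{j,\hat\jmath\mid j\text{ upper},\ \rho_j\leq s\}\cup\{j\mid j\text{ lower},\ \delta_j\leq s\}\cup\{\hat\jmath\mid j\text{ lower},\ \delta_j<s\}, \]
and define $I_s^-$ by exchanging `upper' and `lower'. These sets are intervals of $Y$ which grow with $s$. We consider five \emph{families} of rectangles in $\Sigma\times Y$:
\[
\begin{array}{llll}
A_s=\Sigma_{\geq s}\times Y & (s=1,\dots,L), & & \\[1mm]
B_y^+=\Sigma\times[y,\omega^+] & (y>\sigma^-), &\qquad B_y^-=\Sigma\times[\omega^-,y] & (y<\sigma^+),\\[1mm]
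P_s^+=\Sigma_{\leq s}\times I_s^+ & (s\in\Sigma), &\qquad P_s^-=\Sigma_{\leq s}\times I_s^- & (s\in\Sigma).
\end{array}
\]
Each family is a chain under inclusion. Their smallest members are $A_L$, $B^+_{\omega^+}$, $B^-_{\omega^-}$, $P_0^+$ and $P_0^-$. A \emph{piercing set} is a subset of $\Sigma\times Y$ which meets every nonempty intersection of two rectangles from different families.

\begin{lemma}\label{lem:piercing}
\begin{enumerate}[\rm (a)]
\item If there is a piercing set with at most $|Y|$ points, then the token system has a schedule.
\item If the token system has a schedule, then there is a piercing set with exactly $|Y|$ points. It can be chosen to contain five distinct points, one in the smallest rectangle of each family.
\end{enumerate}
\end{lemma}

\begin{proof}
The construction is symmetric in the signs $+$ and $-$, so we treat one of any two symmetric cases.

(a) For a free token $y$ and an upper token $j$, we have
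\begin{gather*}
B_y^+\cap B_y^-=\Sigma\times\{y\},\qquad B^+_{\sigma^+}\cap P_0^+=\{(0,\sigma^+)\},\qquad B^+_{\omega^+}\cap A_L=\Sigma_{\geq L}\times\{\omega^+\},\\
B_j^+\cap P^-_{\delta_j}=\Sigma_{\leq\delta_j}\times\{j\},\qquad B^+_{\hat\jmath}\cap P^+_{\rho_j}=\Sigma_{\leq\rho_j}\times\{\hat\jmath\}.
\end{gather*}
Hence the piercing set has exactly one point $(\tau(y),y)$ in each row $y$. Moreover, $\tau(\sigma^\pm)=0$, and $\tau(j)\leq\delta_j$ and $\tau(\hat\jmath)\leq\rho_j$ for all upper and lower tokens $j$.

Let $s$ be a job. Since $A_s\cap P_s^+=\{s\}\times I_s^+$, there is a row $y\in I_s^+$ with $\tau(y)=s$. It is not $\sigma^\pm$. It is not the guard of an upper token $j$, as that would give $\rho_j\leq s\leq\rho_j$. It is not the guard of a lower token $j$ either, as that would give $\delta_j<s\leq\rho_j$. If $y$ is an upper token, then $\rho_y\leq s\leq\delta_y$, so $s$ lies in its window. If $y$ is a lower token, then $\delta_y=s$, so $y$ is strong and belongs to $s$. The remaining possibility is that $y$ is free.

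Symmetrically, some row $y'$ with $\tau(y')=s$ is a free token, a lower token whose window contains $s$, or a strong upper token belonging to $s$. Giving $y$ and $y'$ to $s$, for every job $s$, defines a schedule.

(b) We may assume that every token is given to a job, because additional tokens do no harm. For a token $y$, let $\tau(y)$ be its job. Put $\tau(\hat\jmath)=\rho_j$, $\tau(\sigma^\pm)=0$ and $\tau(\omega^\pm)=L$. We check that the points $(\tau(y),y)$ meet the required intersections.
\begin{itemize}
\item The set $A_s\cap B_y^+$ contains $(L,\omega^+)$, and $P_s^+\cap P_t^-$ contains $(0,\sigma^+)$.
\item If $B_y^+\cap B_{y'}^-$ is nonempty, it includes a whole row.
\item If $A_s\cap P_t^+$ is nonempty, then $s\leq t$, and it includes $\{s\}\times I_s^+$. The job $s$ receives a free token, an upper token, or a strong lower token belonging to it. Each such token lies in $I_s^+$.
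\item If $B_y^+\cap P_t^\pm$ is nonempty, it includes $\Sigma_{\leq t}\times\{z\}$, where $z$ is the greatest row of $I_t^\pm$. This row is $\sigma^+$, a guard $\hat\jmath$ with $\rho_j\leq t$, or an upper token $j$ with $\delta_j\leq t$. In each case $\tau(z)\leq t$.
\end{itemize}
For the five points, take $(L,\omega^\pm)\in B^\pm_{\omega^\pm}$, $(0,\sigma^\pm)\in P_0^\pm$, and $(L,y)\in A_L$, where $y$ is a token given to the job $L$. \qed
\end{proof}

\section{Complete polarity sublattices of width five}\label{sec:five}

It remains to turn the rectangles into three-valued functions.

\begin{proposition}\label{prop:reduction}
From a token system one can construct in polynomial time a set $U$ and the list of members of a complete polarity sublattice $\F$ of $\three^U$ with the following properties.
\begin{enumerate}[\rm (a)]
\item The width of $\F$ is five, no element is crisp, and {\rm (C1)} and {\rm (C2)} hold.
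\item If some relation realises $\F$, then the token system has a schedule.
\item If the token system has a schedule, then some reflexive relation realises $\F$.
\end{enumerate}
\end{proposition}

\begin{proof}
Each element $x$ of $U$ will carry a rectangle $\Box(x)$. For each of the five families, take one element for every rectangle of the family and a second element for its smallest rectangle. Add a set $Z$ of $|Y|-4\geq1$ elements, which belong to no family and carry the rectangle $\Sigma\times Y$. Put $x\preceq y$ if $x\in Z$, or if $x$ and $y$ come from the same family and $\Box(x)\supseteq\Box(y)$. This is a quasiorder of width five.

Let $\F$ consist of all $f\in\three^U$ such that, for all $x,y\in U$,
\begin{gather}
x\preceq y\text{ and }f(x)\neq u\quad\text{imply}\quad f(y)=f(x),\label{eq:one}\\
\Box(x)\cap\Box(y)\neq\emptyset\quad\text{implies}\quad\{f(x),f(y)\}\neq\{0,1\}.\label{eq:two}
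\end{gather}
The sets $\{(a,b)\mid a=u\text{ or }a=b\}$ and $\three^2\setminus\{(0,1),(1,0)\}$ are complete polarity sublattices of $\three^2$. Hence $\F$ is a complete polarity sublattice of $\three^U$.

On a chain, a function satisfying (\ref{eq:one}) equals $u$ on an initial segment and is constant on the rest. There are at most $2|U|+1$ such functions on each chain. Since $U$ is a union of five chains, we can list $\F$ by testing at most $(2|U|+1)^5$ candidates.

For $x\in U$, the function which is $1$ on $\{z\mid x\preceq z\}$ and $u$ elsewhere belongs to $\F$. Together with (\ref{eq:one}), this shows that the quasiorder $\leq$ of $\F$ is $\preceq$. If $\Box(x)\cap\Box(y)=\emptyset$, then the function which is $1$ on $[x)$, $0$ on $[y)$ and $u$ elsewhere is well defined and belongs to $\F$. Together with (\ref{eq:two}), this shows that two elements are compatible exactly when their rectangles meet.

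The constant function $u$ belongs to $\F$, so no element is crisp, and (C2) holds by Lemma~\ref{lem:basic}(c). Each set $[x)$ has at least two elements, so (C1) holds too. This proves (a).

Every rectangle of a family meets a rectangle of another family, so there are no singleton demands. The demands are thus the pairs of elements from different families whose rectangles meet. Every point $p\in\Sigma\times Y$ defines the clique
\[ K(p)=\{x\in U\mid p\in\Box(x)\}. \]
Conversely, every clique is included in some $K(p)$. Indeed, finitely many pairwise intersecting intervals have a common point, and this applies to both coordinates. It follows that $\gamma(\F)$ is the least size of a piercing set.

The set $U\setminus V$ consists of $|Y|-5$ elements of $Z$ and one element for each of the five smallest rectangles. Thus $|U|-c(\F)=|Y|$. Claim (b) now follows from Proposition~\ref{prop:count}(a) and Lemma~\ref{lem:piercing}(a).

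For (c), take the piercing set of Lemma~\ref{lem:piercing}(b). Its points can be indexed as $p_y$, $y\in U\setminus V$, in such a way that $p_y\in\Box(y)$. Put $K_y=K(p_y)$ for $y\notin V$ and $K_v=(v]$ for $v\in V$. These are the columns of a reflexive relation, which realises $\F$ by Lemma~\ref{lem:demands}(b). \qed
\end{proof}

The following theorem collects our answers to Question~\ref{q:main}.

\begin{theorem}\label{thm:main}
Let $w$ be fixed. Consider complete polarity sublattices of $\three^U$ of width at most $w$, where $U$ is finite and the sublattice is given by the list of its members.
\begin{enumerate}[\rm (a)]
\item If $w\geq5$, then {\rm (P1)}, {\rm (P2)} and {\rm (P3)} are NP-complete, even for sublattices satisfying {\rm (C1)} and {\rm (C2)}.
\item If $w\leq4$, then {\rm (P1)} and {\rm (P2)} are solvable in polynomial time.
\item If $w\leq3$, then {\rm (P3)} is solvable in polynomial time.
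\end{enumerate}
\end{theorem}

\begin{proof}
(a) Membership in NP was noted after Question~\ref{q:main}. For the families of Proposition~\ref{prop:reduction}, both (P1) and (P3) are equivalent to the existence of a schedule. So is (P2), by Proposition~\ref{prop:count}. Hardness follows from Proposition~\ref{prop:schedule}.

Claim (b) follows from Propositions~\ref{prop:count} and~\ref{prop:four} and Remark~\ref{rem:crisp}. Claim (c) is part of Theorem~\ref{thm:three}. \qed
\end{proof}

\section*{Some concluding remarks}

Conditions (C1)--(C3) can be expressed by quantifying only over the elements of $U$ and the members of $\F$. Every fixed first-order condition of this kind can be tested in polynomial time. Unless $\mathrm{P}=\mathrm{NP}$, Theorem~\ref{thm:main} therefore rules out a finite list of such conditions for reflexive or for serial relations, already at width five. In Proposition~\ref{prop:reduction}, the positive instances are realised by reflexive relations and the negative ones by no relation at all. The NP-hardness consequently applies to every class of relations containing the reflexive ones.

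One case of Question~\ref{q:main} remains open, namely (P3) at width four. There the cliques must not only be few. Each of them must also contain a separate element of $U\setminus V$, and we do not know how to combine this requirement with the matching in Proposition~\ref{prop:four}.

\end{document}
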